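# FENCHEL'S DUALITY THEOREM WITH INTEGER VARIABLES AND INTEGER MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E$ be a real locally convex Hausdorff space and $E^*$ its dual. Let $f$ be a proper convex and $g$ a proper concave function on $E$, finite on the sets $C$ and $D$ respectively, with conjugates

$$f^*(x^*)=\sup_x\{(x,x^*)-f(x)\},\qquad g^*(x^*)=\inf_x\{(x,x^*)-g(x)\}.$$

Rockafellar [15; Theorem 1] proved that

$$\inf\{f(x)-g(x)\}=\max\{g^*(x^*)-f^*(x^*)\}\tag{A}$$

under the hypothesis

$$\text{one of } f,\ g \text{ is continuous at a point of } C\cap D.\tag{H}$$

We ask what remains of this duality when some of the variables are integers on both sides. Fix linearly independent $e_1^*,\dots,e_d^*\in E^*$, put $Ax=((x,e_1^*),\dots,(x,e_d^*))$, and let $\alpha$ be the infimum in the problem

$$\text{minimize } f(x)-g(x)\ \text{ on }\ K=\{x\mid Ax\in Z^d\}.\tag{I}$$

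The set $K$ is a group. The role of its annihilator is played by

$$K^*=\{x^*\mid (x,x^*)\in Z\text{ for all }x\in K\},\tag{1.1}$$

which here is $Ze_1^*+\dots+Ze_d^*$. For $z\in K$, let $\psi(z)$ be the supremum in the problem

$$\text{maximize } g^*(y^*)-f^*(x^*)+(z,x^*-y^*)\ \text{ subject to }\ x^*-y^*\in K^*.\tag{II}$$

The definition of the conjugates gives $\psi\le f-g$. Thus $\psi$ is an envelope of affine minorants of $f-g$ whose slopes have integer coordinates.

When $d=0$, (II) is the dual problem in (A). When $d>0$, the pairs with $x^*=y^*$ yield only the infimum over all of $E$, which may be arbitrarily far below $\alpha$. Rounding a subgradient to a nearby integer vector is no remedy, since it may make the conjugate infinite. Nevertheless the integer slopes recover $\alpha$, up to an error which depends on nothing but $d$.

THEOREM 1. *There are constants $\gamma_d\le c\,d\log(d+1)$, with $c$ absolute, having the following property. Assume* (H). *If $z\in K$ and $Az$ is interior to $A(C\cap D)$, then some feasible pair in* (II) *has value at least $\alpha-\gamma_d$. In particular, if $A(C\cap D)=R^d$, then*

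$$\inf_K\psi\ \le\ \inf_K\,(f-g)\ \le\ \inf_K\psi+\gamma_d .\tag{A$'$}$$

*No constant smaller than $d$ has this property.*

The theorem rests on the inequality

$$\min_{x\in Z^d}h(x)+\min_{p\in Z^d}h^*(p)\le\gamma_d,\tag{1.2}$$

which we prove for every convex function $h$ on $R^d$ such that $h$ and $h^*$ are finite everywhere. It is suggested by [15; Corollary 3], where it is shown that the corresponding sum for a cone and its dual cone is zero. We shall in fact find a point of $Z^d$ at which $h$ has a $\gamma_d$-subgradient in $Z^d$.

Exact discrete versions of (A) are known for functions with combinatorial structure, the conjugates being formed over the lattice; see Murota and Tamura [11] and their references. For general convex functions, Baes, Oertel and Weismantel [1] and Basu et al. [3] certify integer optimality by lattice-free polyhedra. Their certificates use up to $2^d$ real subgradients, with no control of the arithmetic. When $h$ is an indicator function plus a linear function, the inequality becomes a transference theorem of Khinchine's type (see §5). For general $h$ we know of no earlier bound in (1.2), of any size.

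After the proof we shall extend (1.2) to closed subgroups of finite discrete rank in reflexive spaces, and apply Theorem 1 to Lagrange multipliers.

**2. Lemmas on lattices.** A subspace $V$ is *rational* for a lattice $\Lambda$ if $\Lambda\cap V$ spans it. The determinant of a lattice is its covolume in its span, and $\det\{0\}=1$.

Let $\Gamma$ be a lattice spanning a Euclidean space, and $\Gamma^*$ its dual lattice. We call $\Gamma$ *$r$-fine* if

$$|\varphi_1\wedge\dots\wedge\varphi_k|\ge r^{-k}\quad\text{for all linearly independent }\varphi_1,\dots,\varphi_k\in\Gamma^*,\ k\geq 1 .$$

The left side is the volume of the parallelotope spanned by the $\varphi_i$. A 1-fine lattice has determinant at most 1. An $r$-fine lattice is $2r$-fine for any Euclidean norm which is at most twice the given one.

The first lemma belongs to the theory of the canonical filtration of a lattice [7].

LEMMA 1. *Let $\Lambda$ be a lattice spanning a Euclidean space.*

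(a) *There is a rational subspace $V$ such that $\Lambda\cap V$ and $\Lambda^*\cap V^\perp$ are both $1$-fine.*

(b) *If $V_1$ and $V_2$ are rational and each $\Lambda\cap V_i$ is $r$-fine, then $\Lambda\cap(V_1+V_2)$ is $r$-fine.*

*Proof.* (a) Choose a rational $V$ minimizing $\det(\Lambda\cap V)$. The minimum exists because the exterior powers of $\Lambda$ are discrete.

Let $\varphi_1,\dots,\varphi_k$ be independent elements of $(\Lambda\cap V)^*$, with common kernel $U\subset V$. They generate a subgroup of finite index in a lattice of determinant $\det(\Lambda\cap U)/\det(\Lambda\cap V)\ge1$. Hence $\Lambda\cap V$ is 1-fine.

The dual of $\Lambda^*\cap V^\perp$ is the orthogonal projection of $\Lambda$ on $V^\perp$. Independent elements of it span, together with $V$, a rational subspace $W$. They generate a subgroup of finite index in a lattice of determinant $\det(\Lambda\cap W)/\det(\Lambda\cap V)\ge1$. This proves (a).

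(b) Let $\varphi_1,\dots,\varphi_k$ be independent functionals on $V_1+V_2$ which are integral on the lattice. Their restrictions to $V_1$ generate a discrete group. After a unimodular change we may therefore assume that $\varphi_1,\dots,\varphi_j$ are independent on $V_1$ and that the others vanish on $V_1$. The others are then independent on $V_2$.

Identify functionals with vectors. The total volume is the volume spanned by $\varphi_{j+1},\dots,\varphi_k$, multiplied by the volume spanned by the components of $\varphi_1,\dots,\varphi_j$ orthogonal to these. Projecting orthogonally on $V_2$ shows that the first factor is at least $r^{-(k-j)}$. Projecting on $V_1$ shows that the second is at least $r^{-j}$. This proves (b).

We claim no novelty for the next lemma. Letwin, Reis and Rothvoss [10] described fine lattices by strongly log-concave densities and used Hargé's theorem to bound covering radii, strengthening the reverse Minkowski theorem [13]. We include a proof of the form we need. Inequality (2.3) below is due to Regev and Stephens-Davidowitz [12].

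LEMMA 2. *Let $G$ be a standard Gaussian vector in a Euclidean space, and $N$ any norm on that space. Let $\Gamma$ be an $r$-fine lattice spanning a subspace $V$. For every $t\in V$ and every linear functional $\ell$, there is a $u\in t+\Gamma$ with*

$$\ell(u)\le0,\qquad N(u)\le4r\,\mathbb E N(G).$$

*Proof.* We may take $r=1$ and $n=\dim V\ge1$. We first show by induction on $n$ that there is a smooth even function $\phi$ on $V$ with

$$\nabla^2\phi\ge I,\qquad\sum_{v\in\Gamma}e^{-\phi(x+v)}=1/\det\Gamma\quad\text{for all }x\in V.\tag{2.1}$$

For a positive semidefinite operator $P$ on $V$, let $q_P$ be the conjugate of $y\mapsto\frac12y\cdot Py$. It is finite exactly on the range of $P$. Put

$$\Theta(P)=\sum_{v\in\Gamma}e^{-q_P(v)},\qquad\Psi(P)=\log\Theta(P)-\tfrac12\operatorname{tr}P .$$

Each term of $\Theta$ is upper semicontinuous in $P$, and is at most $e^{-|v|^2/2\tau}$ when $\operatorname{tr}P\le\tau$. Hence $\Theta$ is upper semicontinuous and grows at most polynomially, so $\Psi$ attains its maximum at some $P$. Poisson's formula gives $\Theta(I)\ge(2\pi)^{n/2}/\det\Gamma>e^{n/2}$. Thus the maximum is positive, and the lattice points in the range of $P$ span a subspace $U\ne\{0\}$.

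Let $P_1$ be the operator with range $U$ for which $q_{P_1}=q_P$ on $U$. Then $q_{P_1}\ge q_P$, so $P_1\le P$, while $\Theta(P_1)=\Theta(P)$. We may therefore assume that $P$ has range $U$. Regard $P$ as a positive definite operator on $U$, and write $q=q_P$ and $\Gamma_1=\Gamma\cap U$. Varying $P$ among such operators, we obtain

$$\Theta(P)^{-1}\sum_{v\in\Gamma_1}e^{-q(v)}\,(P^{-1}v)\otimes(P^{-1}v)=I\quad\text{on }U.\tag{2.2}$$

For $x\in U$ define

$$\theta(x)=\sum_{v\in\Gamma_1}e^{-q(x+v)},\qquad\phi_1(x)=q(x)+\log\theta(x)+\log\det\Gamma_1 .$$

The function $\phi_1$ is even and satisfies the second condition in (2.1) for $\Gamma_1$. Up to a constant it equals $\log\sum_v\exp(-q(v)-x\cdot P^{-1}v)$. Hence (2.2) says that $\nabla^2\phi_1(0)=I$.

For each coset $\kappa$ of $2\Gamma_1$ in $\Gamma_1$, let $\theta_\kappa(x)=\sum_{v\in\kappa}e^{-q(x+v)/2}$. The parallelogram law gives $\theta(x)\theta(y)=\sum_\kappa\theta_\kappa(x+y)\theta_\kappa(x-y)$. In particular $\theta(x)\theta(0)=\sum_\kappa\theta_\kappa(x)^2$. By Cauchy's inequality,

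$$\theta(x)^2\theta(y)^2\le\theta(0)^2\,\theta(x+y)\,\theta(x-y).\tag{2.3}$$

Taking logarithms and expanding to second order in $y$, we find $\nabla^2\log\theta(x)\ge\nabla^2\log\theta(0)$. Therefore $\nabla^2\phi_1\ge I$ throughout $U$.

If $U=V$, this proves (2.1). Otherwise project $\Gamma$ orthogonally on the complement of $U$ in $V$. The image is 1-fine, because its dual is a sublattice of $\Gamma^*$. By induction it has a function $\phi_2$. Then $\phi(x_1+x_2)=\phi_1(x_1)+\phi_2(x_2)$ satisfies (2.1), as one sees by summing first over the cosets of $\Gamma_1$.

Now let $X$ have the probability density $e^{-\phi}$. It has mean zero and is uniformly distributed modulo $\Gamma$. Hargé's theorem [8] states that a centered vector whose density is the standard Gaussian density times a log-concave function gives every convex function an expectation no larger than the standard Gaussian does. Applying this in $V$, and then Jensen's inequality, we get $\mathbb EN(X)\le m$, where $m=\mathbb EN(G)$.

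Let $\delta$ be the $N$-distance to $\Gamma$. For every $y\in V$,

$$\delta(y)\le\mathbb E\,\delta(X+y)+\mathbb E\,\delta(X)=2\,\mathbb E\,\delta(X)\le2m .$$

Take $y$ minimizing $\ell$ on the ball $\{y\in V\mid N(y)\le2m\}$, and choose $u\in t+\Gamma$ with $N(u-y)\le2m$. Then $N(u)\le4m$. Since the ball is symmetric, $\ell(u-y)\le-\ell(y)$. This proves Lemma 2.

**3. Integer subgradients at integer points.** A convex body $S\subset R^d$ is *isotropic* if the uniform distribution on it has mean zero and covariance $I$. Let $N_S$ be the norm with unit ball $S\cap(-S)$, and let

$$w_S(v)=\max_{u\in S}u\cdot v-\min_{u\in S}u\cdot v$$

be the width of $S$. Denote by $m_d$ and $m_d^*$ the suprema of $\mathbb EN_S(G)$ and $\mathbb Ew_S(G)$ over all isotropic $S$.

An isotropic body contains the unit ball and lies in the ball of radius $d+1$ [9]. Hence $m_d\le\sqrt d$ and $m_d^*\le2(d+1)\sqrt d$. The sharp estimates are due to Bizeul and Klartag [5] and Bizeul [4; Theorems 1.1 and 1.4]. For $d\ge2$, the Gaussian means of the gauge and of the support function of an isotropic body are at most $c\sqrt{\log d}$ and $c\,d\sqrt{\log d}$ respectively. Thus, with another absolute constant,

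$$m_d\,m_d^*\le c\,d\log(d+1).\tag{3.1}$$

We define $\gamma_d=192\,m_dm_d^*$ and $\gamma_0=0$. The preprints [4, 5] are used only in (3.1). Without them our theorems hold with $\gamma_d=O(d^2)$.

THEOREM 2. *Let $h$ be a convex function on $R^d$ such that $h$ and $h^*$ are finite everywhere. Then there exist $\bar x,\bar p\in Z^d$ with*

$$h(\bar x)+h^*(\bar p)-\bar x\cdot\bar p\le\gamma_d\quad\text{and}\quad\bar x\cdot\bar p\le0 .$$

*In particular* (1.2) *holds.*

The idea of the proof is as follows. For any subspace $V$, ordinary duality provides $x\in V$ and $p\in V^\perp$ with $p\in\partial h(x)$. We should like to round $x$ within $V$ and $p$ within $V^\perp$. Lemma 1(a) supplies a subspace for which both roundings are cheap, but that subspace depends on the shape of $h$ near the point being rounded. A fixed point argument resolves this circularity.

*Proof.* Put $s=64\,m_dm_d^*$, and

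$$\Delta(x,p)=h(x)+h^*(p)-x\cdot p\ge0,\qquad M_p=\{x\mid\Delta(x,p)\le s\}.$$

The function $\Delta$ is continuous. Since $h^*$ is finite, the sets $M_p$ are bounded, locally uniformly in $p$, and $\Delta(\cdot,p)$ attains its infimum $0$. Thus $M_p$ is a convex body with boundary $\{\Delta(\cdot,p)=s\}$. By dominated convergence, its barycenter $b(p)$ and its covariance matrix $\Sigma(p)$ are continuous in $p$. Let $w_p$ be its width function.

We first show that

$$\Delta(x+u,\,p+v)\le3s\quad\text{if }\ x\in M_p,\ \ x+u\in M_p,\ \ w_p(v)\le s.\tag{3.2}$$

By the definition of $h^*$,

$$\Delta(x,p+v)-\Delta(x,p)=\sup_y\{(y-x)\cdot v-\Delta(y,p)\}.\tag{3.3}$$

The expression in braces is at most $s$ for $y\in M_p$. If $y\notin M_p$, write $y=y_0+\tau(y_1-y_0)$, where $\Delta(y_0,p)=0$, $\Delta(y_1,p)=s$ and $\tau>1$. Convexity gives $\Delta(y,p)\ge\tau s$, while $(y-x)\cdot v\le s+\tau s$. So (3.3) is at most $s$. Since also $|u\cdot v|\le s$, (3.2) follows from the identity

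$$\Delta(x+u,p+v)=\Delta(x+u,p)+[\Delta(x,p+v)-\Delta(x,p)]-u\cdot v .$$

Next, attach to each $p$ the mutually dual Euclidean norms

$$|u|_p=8m_d\,|\Sigma(p)^{-1/2}u|,\qquad|v|_p^*=(8m_d)^{-1}|\Sigma(p)^{1/2}v| .$$

For each $q\in R^d$, Lemma 1(a) gives a rational subspace $V_q$ such that $Z^d\cap V_q$ is 1-fine for $|\cdot|_q$ and $Z^d\cap V_q^\perp$ is 1-fine for $|\cdot|_q^*$. Here $V_q^\perp$ is the annihilator, that is, the ordinary orthogonal complement. For all $p$ in some open neighborhood $O_q$ of $q$, the norms at $p$ and at $q$ agree within a factor 2. The two lattices are then 2-fine for the norms at $p$.

Take a locally finite continuous partition of unity $(\lambda_j)$ on $R^d$, with $\lambda_j$ vanishing outside $O_{q_j}$. Let $\Pi_j$ be the ordinary orthogonal projection on $V_{q_j}$, and set

$$T(p)=\sum_j\lambda_j(p)\Pi_j,\qquad\Phi(p)=(I-T(p))(p-b(p)).$$

The matrix $T(p)$ is symmetric with $0\le T(p)\le I$, and $\Phi$ is continuous.

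Suppose that $p=\mu\Phi(p)$ for some $\mu\in[0,1]$. Write $Q=\mu(I-T(p))$ and $y=p-b(p)$. Then $p=Qy$ and $b(p)=-(I-Q)y$, so

$$b(p)\cdot p=-y\cdot Q(I-Q)y\le0.\tag{3.4}$$

As $b(p)\in M_p$, it follows that $h(b(p))+h^*(p)\le s$, and hence $h^*(p)\le s+h^*(0)$. The level sets of $h^*$ are bounded because $h$ is finite. All such $p$ therefore lie in one bounded set. By Schaefer's form of Brouwer's theorem [16], this implies that $\Phi$ has a fixed point.

Let $p$ be a fixed point, $x=b(p)$ and $y=p-x$. Then $x\cdot p\le0$ by (3.4), and

$$x=-T(p)y\in V=\sum V_{q_j},\qquad p=(I-T(p))y\in W=\sum V_{q_j}^\perp ,$$

where the sums run over the finitely many $j$ with $\lambda_j(p)>0$. By Lemma 1(b), $Z^d\cap V$ is 2-fine for $|\cdot|_p$, and $Z^d\cap W$ is 2-fine for $|\cdot|_p^*$.

The body $S=\Sigma(p)^{-1/2}(M_p-x)$ is isotropic. Standard Gaussian vectors for the two Euclidean norms at $p$ are

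$$G_1=(8m_d)^{-1}\Sigma(p)^{1/2}G,\qquad G_2=8m_d\,\Sigma(p)^{-1/2}G .$$

If $N$ is the norm with unit ball $(M_p-x)\cap(x-M_p)$, we therefore have

$$\mathbb EN(G_1)\le1/8,\qquad\mathbb Ew_p(G_2)\le8m_dm_d^*=s/8 .$$

Apply Lemma 2 with $r=2$, first in $V$ with $t=-x$ and then in $W$ with $t=-p$. We obtain $u$ and then $v$ such that

$$x+u\in Z^d,\qquad N(u)\le1,\qquad u\cdot p\le0,$$

$$p+v\in Z^d,\qquad w_p(v)\le s,\qquad(x+u)\cdot v\le0 .$$

Put $\bar x=x+u$ and $\bar p=p+v$. Then $\Delta(\bar x,\bar p)\le3s=\gamma_d$ by (3.2), and

$$\bar x\cdot\bar p=x\cdot p+u\cdot p+(x+u)\cdot v\le0 .$$

This proves Theorem 2.

**4. Proof of Theorem 1.** We begin by weakening the finiteness assumptions in (1.2).

LEMMA 3. *Let $h$ be a proper convex function on $R^d$ which is finite near $0$, and suppose that $\alpha=\inf_{Z^d}h>-\infty$. Then $h^*(p)\le\gamma_d-\alpha$ for some $p\in Z^d$.*

*Proof.* Let $\Omega$ be the interior of the set where $h$ is finite. Write it as an increasing union of compact convex sets $B_k$, with $0$ interior to $B_1$. The function $h$ is continuous on each $B_k$. Put

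$$h_k(x)=\min_{y\in B_k}\{h(y)+L_k|x-y|^2\},\qquad L_k>0 .$$

Then $h_k$ is convex, $h_k$ and $h_k^*$ are finite everywhere, and $h_k\le h$ on $B_k$.

If $L_k$ is large enough, $h_k\ge\alpha-1/k$ on $Z^d$. For otherwise, letting $L_k\to\infty$ and using compactness, we would find an integer point of $B_k$ at which $h\le\alpha-1/k$.

By (1.2) there is a $p_k\in Z^d$ with $h_k^*(p_k)\le\gamma_d-\alpha+1/k$. Consequently

$$p_k\cdot y-h(y)\le\gamma_d-\alpha+1/k\quad\text{for all }y\in B_k .$$

Taking $y\in B_1$ shows that the $p_k$ are bounded, so some $p$ occurs infinitely often. Then $p\cdot y-h(y)\le\gamma_d-\alpha$ on $\Omega$. If $h(y)<\infty$, apply this at $\lambda y\in\Omega$, use $h(\lambda y)\le\lambda h(y)+(1-\lambda)h(0)$, and let $\lambda\uparrow1$. This proves Lemma 3.

Now let $z$ be as in Theorem 1. We may assume $d\ge1$, by (A), and $\alpha>-\infty$. The function

$$h(y)=\inf\{f(x)-g(x)\mid Ax=Az+y\}$$

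is convex on $R^d$, is less than $+\infty$ near $0$, and has infimum $\alpha$ on $Z^d$. In particular $h(0)$ is finite, so $h$ is proper. Take $p$ from Lemma 3, and put $z^*=\sum p_ie_i^*\in K^*$. Then

$$\alpha-\gamma_d\le-h^*(p)=\inf_x\{f(x)-(x,z^*)-g(x)\}+(z,z^*).\tag{4.1}$$

The functions $f-(\cdot,z^*)$ and $g$ satisfy (H). By (A), the infimum in (4.1) equals $g^*(y^*)-f^*(y^*+z^*)$ for some $y^*$. The pair $x^*=y^*+z^*$, $y^*$ is the one required. If $A(C\cap D)=R^d$, this applies to every $z\in K$, and (A′) follows.

It remains to prove the lower bound. Let $E=R^d$, $A=I$, $g=0$ and $z=0$. For $0<\theta<1$ define

$$f(x)=-\theta\sum x_i\ \text{ if all }x_i\le\theta,\qquad f(x)=+\infty\ \text{ otherwise.}$$

Then $\alpha=0$. The conjugate $f^*(p)$ is $\theta\sum(p_i+\theta)$ if all $p_i\ge-\theta$, and is $+\infty$ otherwise. Hence $\psi(0)=-d\theta^2$. Letting $\theta\uparrow1$ completes the proof of Theorem 1.

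*Remark 1.* Lemma 3 was deduced from (1.2) with no loss in the constant, so the best constant in (1.2) is also at least $d$. Even without the condition $\bar x\cdot\bar p\le0$, the constant in Theorem 2 is at least $d/8$: take $h(x)=\frac12|x-a|^2$ with $a=(\frac12,\dots,\frac12)$.

*Remark 2.* The interiority condition in Theorem 1 cannot be omitted. On $R^2$ take $A=I$, $g=0$, and $f(x)=-\sqrt{x_1(1-x_1)x_2}$ for $0\le x_1\le1$, $x_2\ge0$, with $f=+\infty$ elsewhere. Then $\alpha=0$ and $f^*\ge0$, while $f^*(p)=+\infty$ whenever $p_2\ge0$. At the feasible point $z=(0,n)$ we therefore have $\psi(z)\le-n$.

*Remark 3.* We do not know whether the logarithm is needed. It enters only through (3.1), which is sharp [4]. If $h$ is a positive definite quadratic function, all the $M_p$ are ellipsoids, and the proof of Theorem 2 gives a constant $O(d)$.

**5. Special cases.** Let $B$ be a convex body with $0$ in its interior and with no other integer point. Apply Lemma 3 to the function which equals $a\cdot x$ on $B$ and $+\infty$ elsewhere. Here $\alpha=0$, and $h^*(p)$ is the support function of $B$ at $p-a$. Thus every translate of $\gamma_dB^\circ$ contains an integer point, where $B^\circ$ is the polar of $B$.

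For symmetric $B$ this is the flatness theorem with Banaszczyk's constant [2]. For general convex bodies see [14, 4], and [17], where a linear flatness bound is announced. We claim no improvement in this special case.

The next consequence shows that, at the price of the error $\gamma_d$, certificates of the kind considered in [1, 3] can be taken with integer slopes.

COROLLARY. *Let $h$ be convex on $R^d$, with $h$ and $h^*$ finite everywhere. There are $p_1,\dots,p_k\in Z^d$, with $k\le2^d$, such that*

$$\min_{Z^d}h-\gamma_d\ \le\ \inf_{x\in Z^d}\ \max_{j}\{p_j\cdot x-h^*(p_j)\}\ \le\ \min_{Z^d}h .$$

*Proof.* The second inequality holds for any $p_j$. For $p\in Z^d$, let

$$H_p=\{x\mid p\cdot x-h^*(p)<\min_{Z^d}h-\gamma_d\}.$$

By Theorem 1 with $f=h$ and $g=0$, these convex sets have no common integer point. Those for which $\pm p$ is a coordinate vector have a bounded intersection. Hence finitely many of the $H_p$ have no common integer point. By Doignon's theorem [6], a finite family of convex sets with this property has a subfamily of at most $2^d$ sets with the same property. This proves the corollary.

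**6. Application to closed subgroups.** Let $E$ be a reflexive Banach space, and let $h$ be a lower semicontinuous convex function on $E$ such that $h$ and $h^*$ are finite everywhere. For a closed subspace $L$ and all $a\in E$, $a^*\in E^*$, [15; Corollary 3] gives

$$\min_{x\in L}\{h(a+x)-(x,a^*)\}+\min_{x^*\in L^\perp}\{h^*(a^*+x^*)-(a,x^*)\}=(a,a^*).\tag{B}$$

We replace $L$ by a group

$$K=L+Ze_1+\dots+Ze_d,$$

where the $e_i$ are linearly independent modulo $L$, and we define $K^*$ by (1.1). Every closed subgroup of a finite-dimensional space has this form.

THEOREM 3. *Let $E$, $h$ and $K$ be as above. For all $a\in E$ and $a^*\in E^*$ there exist $x\in K$ and $x^*\in K^*$ with $(x,x^*)\le0$ and*

$$h(a+x)+h^*(a^*+x^*)-(a+x,\,a^*+x^*)\le\gamma_d .\tag{6.1}$$

*Consequently*

$$\inf_{x\in K}\{h(a+x)-(x,a^*)\}+\inf_{x^*\in K^*}\{h^*(a^*+x^*)-(a,x^*)\}\le(a,a^*)+\gamma_d .\tag{B$'$}$$

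*Proof.* Replacing $h$ by $h(a+\cdot)-(\cdot,a^*)$, we may assume that $a=0$ and $a^*=0$. Let $F$ be the span of $K$, which is closed. Choose $u_1^*,\dots,u_d^*\in L^\perp$ biorthogonal to the $e_i$, and define

$$k(y)=\min_{l\in L}h\Big(\sum y_ie_i+l\Big),\qquad y\in R^d .$$

By (B), the minimum is attained, so $k$ is a finite convex function. By (B) for the subspace $F$,

$$k^*(p)=\sup_{x\in F}\Big\{\Big(x,\sum p_iu_i^*\Big)-h(x)\Big\}=\min_{w^*\in F^\perp}h^*\Big(\sum p_iu_i^*+w^*\Big),$$

which is finite too. Theorem 2 provides $y,p\in Z^d$ with $y\cdot p\le0$ and $k(y)+k^*(p)-y\cdot p\le\gamma_d$. Let $x$ and $x^*$ be the arguments of $h$ and $h^*$ at which the two minima are attained. Then $x\in K$, $x^*\in K^*$ and $(x,x^*)=y\cdot p$. This gives (6.1), and adding $(x,x^*)\le0$ to it gives (B′).

The error in Theorem 3 is independent of the dimension of $E$ and of $L$. There is no corresponding lower bound in (B′). Indeed, for $K=Z^d\subset R^d$, $a=a^*=0$ and $h(x)=\frac12|x-b|^2$ with $b\in Z^d$, the left side is $-\frac12|b|^2$.

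**7. Application to Lagrange multipliers.** We return to the space $E$, the map $A$ and the group $K$ of §1. Let $f$ be convex and $g_1,\dots,g_m$ concave on $E$, all finite and continuous, and put

$$\alpha=\inf\{f(x)\mid Ax\in Z^d,\ \ g_i(x)\ge0\text{ for }i=1,\dots,m\}.$$

If the integer variables are frozen by an equation $Ax=Az$, a multiplier for that equation gives an affine lower bound for the objective. The next theorem says that an integer multiplier suffices to show that these values of the integer variables cannot do better than $\alpha-\gamma_d$.

THEOREM 4. *Suppose that $\alpha$ is finite, and that $z\in K$ satisfies $g_i(z)>0$ for all $i$. Then there exist real numbers $\lambda_i\ge0$ and a vector $p\in Z^d$ such that*

$$f(x)-\sum_{i=1}^m\lambda_ig_i(x)-p\cdot(Ax-Az)\ge\alpha-\gamma_d\quad\text{for all }x\in E.\tag{C}$$

*Proof.* Let $g$ be $0$ on $D=\{x\mid g_i(x)\ge0\text{ for all }i\}$ and $-\infty$ elsewhere. The point $z$ is interior to $D$, and $A$ is an open map, so Theorem 1 applies. By (4.1) there is a $p\in Z^d$ such that the function $f_1(x)=f(x)-p\cdot(Ax-Az)$ is at least $\alpha-\gamma_d$ on $D$.

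The constraints hold strictly at $z$. Hence [15; Theorem 5], which does not require differentiability, gives $\lambda_i\ge0$ and $x_i^*\in E^*$, with $g_i^*(x_i^*)$ finite, such that

$$\inf_Df_1=\sum\lambda_ig_i^*(x_i^*)-f_1^*\Big(\sum\lambda_ix_i^*\Big).$$

By the definition of the conjugates, the right side is at most $f_1(x)-\sum\lambda_ig_i(x)$ for every $x$. This proves (C).

Applying the theorem to $f/\delta$, one may take $p\in\delta Z^d$ with error $\delta\gamma_d$, for any $\delta>0$. Thus an accuracy $\varepsilon$ requires multipliers $p$ only on a grid of mesh $\varepsilon/\gamma_d$, whatever the Lipschitz constants of the data or the diameter of the feasible set. This is an existence statement, and we give no algorithm for finding $p$.
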